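\documentclass[a4paper,12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,latexsym}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\anti}{anti}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\LCM}{LCM}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\sc \Large A Distribution-Free Law for Iterative Isotone Regression\\[2mm]
at a Discontinuity under Stationary Ergodic Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
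\end{center}

\begin{abstract}
\noindent Iterative Isotone Regression estimates a function of bounded variation by alternating isotonic and antitonic fits. Its inventors suggested that it might locate discontinuities. We prove that it does, and that the fit displays its own uncertainty. Suppose that the noise is stationary, ergodic, integrable and centered, and that the number of iterations tends to infinity and is $o(n^2)$. Near a discontinuity, the rescaled fit converges in law to a random staircase rising from $0$ to $1$. Whatever the law of the noise, the height of this staircase at the true location is uniformly distributed, up to the single step located there. For suitably stopped fits and well separated jumps, this gives confidence sets for the locations, with a finite sample bound on the coverage error. Their calibration uses neither resampling nor a variance estimate. For piecewise constant signals and i.i.d.\ sub-Gaussian noise, the procedure, tuned with the noise level and the spacing, attains the optimal detection and localization rates. The same confidence sets and rates hold for the fused lasso. Finally, under i.i.d.\ Gaussian noise, a divergent number of iterations gives uniform consistency on compact interior intervals of continuity if and only if it is $o(n^2/\log^4n)$.
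\end{abstract}

\section{Introduction}

Consider $n$ observations from the regression model
\begin{equation}\label{eq:model}
y_i=r(x_i)+\eps_i,\qquad 0\le x_1<\dots<x_n\le 1,
\end{equation}
where $r$ is right-continuous with finite total variation $V(r)$. Such a function is the sum of two monotone terms, and Guyader, J\'egou, N\'emeth and N\'emeth \cite{GJNN} proposed to estimate these terms by backfitting. Their method is called Iterative Isotone Regression (\textsf{I.I.R.}). They showed that it coincides with repeated fitting of the residuals, and that its iterates tend to the data. In their simulations it was competitive when $r$ had jumps, which led them to suggest using it to locate jumps, for instance in genomic profiles. The only published statistical guarantee that we know of is in \cite{GHJM}: for bounded noise, the estimator is consistent in $L^2$ along some non-explicit sequence of iteration numbers. This gives no information on its behavior at a given point.

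\medskip

Locating a jump is a classical problem. With i.i.d.\ Gaussian noise of variance $\sigma^2$, reliable detection of jumps of size $\kappa$ that are $\Delta$ observations apart requires $\kappa^2\Delta$ to be at least of order $\sigma^2\log(n/\Delta)$. The best localization error is of order $\sigma^2/\kappa^2$ observations (see \cite{WYR,VFLR}). Confidence statements are more delicate because, for a jump of fixed size, the limit law of the least squares estimator depends on the whole distribution of the noise. The usual constructions rely on a parametric model \cite{Hinkley,Siegmund}, on small jumps and an estimate of the long-run variance \cite{Bai}, on resampling \cite{ChoKirch}, or on exchangeability \cite{DR}.

\medskip

The closest relative of \textsf{I.I.R.} will turn out to be the fused lasso, also known as total variation denoising or the taut string \cite{MvdG,DK}. Its pointwise behavior is studied in \cite{Zhang,Chatterjee,TVDlimit}. As a change-point method, it is criticized for breaking one jump into a staircase of smaller ones \cite{RW}, and the localization bounds of \cite{LSRT,Zhang} contain logarithmic factors. Isotonic regression also produces a staircase at a discontinuity, whose limit was studied in \cite{AH}.

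\medskip

Our main finding is that this staircase is a confidence distribution for the location of the jump. Let $r$ jump at $x_0$, with $x_\tau<x_0\le x_{\tau+1}$. Rescale the \textsf{I.I.R.} fit near $x_0$ so that it goes from $0$ to $1$, and call $\hat G_0$ and $\hat G_1$ its values at $x_\tau$ and $x_{\tau+1}$. For an asymptotically uniform design, and a number of iterations that tends to infinity and is $o(n^2)$, we prove that
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\Pb(\hat G_1\le u)\ \le\ u\ \le\ \liminf_{n\to\infty}\Pb(\hat G_0<u),\qquad 0<u<1.
\end{equation}
Thus the stretch over which the staircase climbs from $5\%$ to $95\%$ of the jump is an asymptotic $90\%$ confidence interval. The noise only has to be stationary, ergodic, integrable and centered. It may be skewed, have infinite variance or have long memory. We know of no earlier pivot for a change-point under assumptions this weak.

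\medskip

Two facts lie behind (\ref{eq:main}). The first is a general inequality for the minimizer of a drifted process with stationary increments, given in Section \ref{sec:law}. The second is geometrical: every iterate of \textsf{I.I.R.} is a taut string in a tube of concave width. Section \ref{sec:iir} combines them to prove (\ref{eq:main}), determines when spurious jumps appear, and constructs the confidence sets. Section \ref{sec:discussion} comments on their use. Apart from that of Theorem \ref{th:mean}, the proofs are in the Appendix.

\medskip

Some questions are left aside. The noise is assumed stationary across the jump, so simultaneous changes of variance are excluded. Our detection rule works at a single scale. Our confidence sets have optimal order in $\sigma/\kappa$, but we claim no optimality in the confidence level.

\section{A uniform law for the isotonic regression of a noisy step}\label{sec:law}

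Throughout the paper, $(\eps_j)_{j\in\Z}$ is stationary and ergodic, with $\E|\eps_0|<\infty$ and $\E\eps_0=0$. Intervals of indices are intervals of integers, and $\osc$ denotes the maximum minus the minimum. Define the two-sided partial sums by $S_0=0$ and $S_j-S_{j-1}=\eps_j$. By the ergodic theorem, $S_j/j\to0$ as $|j|\to\infty$ outside a null set, which we discard.

\medskip

For a bounded non-decreasing sequence $\mu=(\mu_j)_{j\in\Z}$, the isotonic regression of $\mu+\eps$ on $\Z$ is given by the max-min formula
\begin{equation}\label{eq:g}
g_i(\mu)=\sup_{p<i}\ \inf_{q\ge i}\ \frac1{q-p}\sum_{p<j\le q}(\mu_j+\eps_j).
\end{equation}
When $\mu$ is non-increasing, $\sup_p\inf_q$ is replaced by $\inf_p\sup_q$. We measure the noise around $i$ by
\begin{equation}\label{eq:eta}
\eta_i(\lambda)=\sup_{p<i\le q}\frac{\big(\osc_{[p,q]}S-\lambda\big)_+}{q-p},\qquad\lambda\ge0.
\end{equation}
This quantity is non-increasing in $\lambda$, and its law does not depend on $i$. Let $\lambda^\star=\sup_{\ell\ge1}\operatorname{ess\,sup}|S_\ell|$, which is infinite unless the partial sums are bounded.

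\begin{lemma}\label{lem:basic}
Almost surely, $\eta_i(\lambda)\to0$ as $\lambda\uparrow\lambda^\star$, with $\eta_i\equiv0$ if $\lambda^\star=0$. For every bounded monotone $\mu$, the sequence $g(\mu)$ is monotone in the same direction and takes its values in $[\inf\mu,\sup\mu]$. In particular, $g(\mu)=\mu$ when $\mu$ is constant.
\end{lemma}

An isotonic regression crosses a level $c$ at a minimizer of the partial sums of $\mu+\eps-c$. The next theorem says that, at this random location, the true signal equals $c$ on average.

\begin{theorem}\label{th:mean}
Let $\mu$ be a bounded sequence with $\limsup_{j\to-\infty}\mu_j<c<\liminf_{j\to+\infty}\mu_j$. Define $M_0=0$ and $M_j-M_{j-1}=\mu_j-c$. Let $J$ be a minimizer of $j\mapsto M_j+S_j$, chosen as a measurable function of $\eps$. Then
$$\E\,\mu_J\ \le\ c\ \le\ \E\,\mu_{J+1}.$$
\end{theorem}

\begin{proof}
Minimizers exist since $M_j+S_j\to+\infty$ as $|j|\to\infty$. We slide the signal along the noise. For $s\in\Z$, let $J_s$ be the value of $J$ computed from $(\eps_{s+j})_{j\in\Z}$. It has the law of $J$, and it attains
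$$m_s=\min_j\,(M_j+S_{s+j}).$$
Trying $j=J_s-1$ in $m_{s+1}$ and $j=J_s+1$ in $m_{s-1}$ leaves the noise term unchanged. Therefore
$$m_{s+1}\le m_s-(\mu_{J_s}-c)\qquad\text{and}\qquad m_{s-1}\le m_s+(\mu_{J_s+1}-c).$$
Summing over $s$ gives
$$\frac1N\sum_{s=0}^{N-1}(\mu_{J_s}-c)\ \le\ \frac{m_0-m_N}N\ \le\ \frac1N\sum_{s=1}^{N}(\mu_{J_s+1}-c).$$
The middle term tends to $0$ in probability, because $m_N-S_N$ has the law of $m_0$ and $S_N/N\to0$. The outer terms are uniformly bounded, and their expectations are $\E\mu_J-c$ and $\E\mu_{J+1}-c$ for every $N$. The result follows.
\end{proof}

We now specialize to a step $\mu_j=m+\kappa\one_{\{j>\tau\}}$ with $\kappa\ne0$, and define the \emph{staircase}
\begin{equation}\label{eq:G}
G_j=\frac{g_{\tau+j}(\mu)-m}{\kappa},\qquad j\in\Z.
\end{equation}
For either sign of $\kappa$, this is the isotonic regression of $\one_{\{j\ge1\}}+\eps_{\tau+j}/\kappa$. Its law depends on neither $m$ nor $\tau$.

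\begin{corollary}\label{cor:uniform}
The staircase is non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For every $u\in(0,1)$,
\begin{equation}\label{eq:uniform}
\Pb(G_1\le u)\ \le\ u\ \le\ \Pb(G_0<u).
\end{equation}
If the noise is i.i.d.\ and not identically zero, both probabilities tend to $u$ as $\kappa\to0$.
\end{corollary}

For Brownian noise, the uniform law can be read from the exponential distribution of the maximum of a drifted Brownian motion. The point of (\ref{eq:uniform}) is that no limit theorem is involved. In spirit, it is close to the ballot theorems for stationary sequences \cite{Kallenberg}. Studying a minimizer by perturbing the minimum value is a known device, see for example \cite{Pimentel}.

\section{Iterative Isotone Regression near a discontinuity}\label{sec:iir}

We write $y=\theta+\eps$. In finite sample statements, $\theta$ is an arbitrary vector of $\R^n$. In asymptotic statements, $\theta_i=r(x_i)$ with $r$ fixed as in (\ref{eq:model}), and the design is deterministic with $\max_i|x_i-i/n|\to0$. An ordered uniform sample that is independent of the noise is covered by conditioning.

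\subsection{Framework, notations and local convergence}

Let $\iso$ and $\anti$ be the Euclidean projections onto the non-decreasing and the non-increasing vectors of $\R^n$.

\begin{algorithm}[H]
\caption{\textsf{I.I.R.} \cite{GJNN}}
\begin{algorithmic}
\STATE (1) Set $\hat b^{(0)}=0$.
\STATE (2) For $k\ge1$, compute
$$\hat u^{(k)}=\iso\big(y-\hat b^{(k-1)}\big),\qquad \hat b^{(k)}=\anti\big(y-\hat u^{(k)}\big),\qquad \hat y^{(k)}=\hat u^{(k)}+\hat b^{(k)}.$$
\end{algorithmic}
\end{algorithm}

It is convenient to count half-steps, so we put $f^0=0$, $f^{2k-1}=\hat u^{(k)}+\hat b^{(k-1)}$ and $f^{2k}=\hat y^{(k)}$. Theorem 2 of \cite{GJNN} states that
\begin{equation}\label{eq:boost}
f^{t+1}-f^t=\iso(y-f^t)\ \text{ for even }t,\qquad f^{t+1}-f^t=\anti(y-f^t)\ \text{ for odd }t.
\end{equation}
For $v\in\R^n$, let $\Sigma v(j)=v_1+\dots+v_j$ for $0\le j\le n$, and let $V(v)=\sum_j|v_{j+1}-v_j|$. Denote by $\LCM$ the least concave majorant on $[0,n]$. Recall from \cite{BBBB} that $\Sigma\anti(v)=\LCM(\Sigma v)$ and $\Sigma\iso(v)=-\LCM(-\Sigma v)$. We set
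$$W_t=(-1)^{t+1}\,\Sigma(y-f^t)\qquad\text{and}\qquad\Lambda_t=\LCM(W_t).$$

Let $\Lambda$ be a non-negative concave function on $[0,n]$. We say that $f\in\R^n$ is \emph{taut with width $\Lambda$} if, for some $\vartheta\in[0,1]$, the function $Q=\Sigma(y-f)+\vartheta\Lambda$ satisfies
\begin{equation}\label{eq:taut}
0\le Q\le\Lambda,\qquad Q(j)=0\ \text{ if }f_j<f_{j+1},\qquad Q(j)=\Lambda(j)\ \text{ if }f_j>f_{j+1}.
\end{equation}
For instance, the optimality conditions of the fused lasso
\begin{equation}\label{eq:fused}
\arg\min_f\ \|y-f\|^2+\lambda V(f)
\end{equation}
show that it is taut with constant width $\lambda$ and $\vartheta=1/2$.

\begin{proposition}\label{prop:taut}
For $t\ge1$, one has $0\le W_t\le\Lambda_t$ and $\Lambda_{t+1}\le\Lambda_t$. For $t\ge2$, the fit $f^t$ is taut with any concave width $\Lambda$ such that $\Lambda_t\le\Lambda\le\Lambda_{t-1}$. The fit $f^1$ is taut with any concave width $\Lambda\ge\Lambda_1$.
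\end{proposition}

The following deterministic inequality compares a taut vector with the isotonic regression of any monotone signal that resembles $\theta$ locally.

\begin{proposition}\label{prop:compare}
Let $f$ be taut with width $\Lambda$, and let $i$ and $h\ge1$ be integers with $2h\le\min(i,n-i)$. Denote by $\lmin$ and $\lmax$ the minimum and the maximum of $\Lambda$ on $[i-h,i+h]$. Then, for every bounded monotone sequence $\mu$,
\begin{equation}\label{eq:compare}
|f_i-g_i(\mu)|\ \le\ \max_{i-h<j\le i+h}|\theta_j-\mu_j|+2\eta_i(\lmin)+\frac{3\lmax}h.
\end{equation}
\end{proposition}

The proof examines a level set of $f$, as do the pointwise analyses of the fused lasso in \cite{Zhang,Chatterjee}. Comparing $f$ with $g(\mu)$, and not with the signal, is what keeps the bound informative at the jump itself. For \textsf{I.I.R.}, it remains to control the random width $\Lambda_t$. This leads to our main result.

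\begin{theorem}\label{th:local}
Let $k_n$, possibly depending on the data, satisfy $k_n\to\infty$ and $k_n/n^2\to0$ in probability, and write $\hat y=\hat y^{(k_n)}$. Fix $x_0\in(0,1)$, and put
$$\tau=\#\{i:x_i<x_0\},\qquad\kappa=r(x_0)-r(x_0-),\qquad\mu_j=r(x_0-)+\kappa\one_{\{j>\tau\}}.$$
\begin{enumerate}
\item[(i)] For every deterministic sequence of integers $j_n=o(n)$, we have $\hat y_{\tau+j_n}-g_{\tau+j_n}(\mu)\to0$ in probability. In particular, \textsf{I.I.R.} is consistent at every interior point of continuity of $r$.
\item[(ii)] Suppose that $\kappa\ne0$. Take integers $h_n\to\infty$ with $h_n=o(n)$, and set
$$\hat G_j=\frac{\hat y_{\tau+j}-\hat y_{\tau-h_n}}{\hat y_{\tau+h_n}-\hat y_{\tau-h_n}},$$
with any convention if the denominator vanishes. Then $\hat G_j-G_j\to0$ in probability for every $j$, and (\ref{eq:main}) holds.
\end{enumerate}
\end{theorem}

We make three comments.
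\begin{enumerate}
\item The limit does not depend on $k_n$. Locally, \textsf{I.I.R.} behaves like an oracle who knows the direction of the jump and has removed the rest of the signal.
\item The range of $k_n$ cannot be extended to order $n^2$. If $k_n\ge cn^2$ and the noise is i.i.d.\ Gaussian, Lemma \ref{lem:budget} below with $v=y$ gives $\max_i|\hat y_i-y_i|\le A$ for some constant $A$, with probability tending to one. Then $\hat y_\tau$ is far from the range of $\mu$ with probability bounded below, so (i) fails.
\item For a step and its mid-level $c$, the minimizer $J$ of Theorem \ref{th:mean} is the least squares estimator of the location with known levels. This estimator is therefore median-unbiased, even when the noise is skewed.
\end{enumerate}

\subsection{Detection and confidence sets}

To find unknown jumps, we need (\ref{eq:compare}) uniformly in $i$. A vector $\hat y$ will be called \emph{$(h,\rho)$-accurate} on $[n_0,n_1]\subset[2h,n-2h]$ if, for all $i\in[n_0,n_1]$ and all bounded monotone $\mu$,
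$$|\hat y_i-g_i(\mu)|\le\max_{i-h<j\le i+h}|\theta_j-\mu_j|+\rho.$$
The noise is called \emph{$\sigma$-sub-Gaussian} if it is i.i.d., not identically zero, and $\E e^{s\eps_0}\le e^{\sigma^2s^2/2}$ for all $s\in\R$. The next theorem identifies the number of iterations at which spurious jumps appear.

\begin{theorem}\label{th:threshold}
Let the noise be $\sigma$-sub-Gaussian, let $k_n\to\infty$ be deterministic, and let $0<\beta<1/2$.
\begin{enumerate}
\item[(i)] Suppose that $k_n=o(n^2/\log^4n)$, and take integers $h_n=o(n)$ with $n/k_n+\sqrt n=o(h_n)$. For every $\rho>0$, with probability tending to one, $\hat y^{(k_n)}$ is $(h_n,\rho)$-accurate on $[\beta n,(1-\beta)n]$. In particular, if $r$ is continuous at every point of a compact interval $K\subset(0,1)$, then
\begin{equation}\label{eq:sup}
\max_{x_i\in K}\big|\hat y^{(k_n)}_i-r(x_i)\big|\to0\quad\text{in probability.}
\end{equation}
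\item[(ii)] If the noise is Gaussian and $k_n$ is not $o(n^2/\log^4n)$, then (\ref{eq:sup}) fails on every interval $K$ of positive length.
\end{enumerate}
\end{theorem}

For general noise, and for finite samples, we let the width decide when to stop. Given $\lambda>0$, run \textsf{I.I.R.} once and record each coordinate when the width there first drops to $\lambda$ or below:
\begin{equation}\label{eq:stop}
\hat y_i=f^{T_i}_i,\qquad T_i=\min\{t\ge1:\Lambda_t(i)\le\lambda\}.
\end{equation}
These times are finite, by Lemma \ref{lem:budget} with $v=y$.

\begin{proposition}\label{prop:accurate}
Let $\hat y$ be either the stopped fit (\ref{eq:stop}) or the fused lasso (\ref{eq:fused}).
\begin{enumerate}
\item[(i)] Suppose that $\lambda=\lambda_n\to\infty$, $\max_{1\le j\le n}|S_j|=o_P(\lambda_n)$, $\lambda_n=o(h_n)$ and $h_n=o(n)$. For every $\rho>0$, with probability tending to one, $\hat y$ is $(h_n,\rho)$-accurate on $[2h_n,n-2h_n]$.
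\item[(ii)] If the noise is $\sigma$-sub-Gaussian and $1\le h\le n/4$, then $\hat y$ is $(h,5\lambda/h)$-accurate on $[2h,n-2h]$ with probability at least
$$1-\frac{12n}h\exp\Big(-\frac{\lambda^2}{128\sigma^2h}\Big).$$
\end{enumerate}
\end{proposition}

Sequences as in (i) exist for every noise considered here, since $\max_{1\le j\le n}|S_j|=o(n)$. The single choice $\lambda_n=n/\log^2n$, $h_n=\lfloor n/\log n\rfloor$ works whenever this maximum is $O_P(n^a)$ for some $a<1$. This includes fractional Gaussian noise, and i.i.d.\ noise with a moment of order greater than one.

\medskip

We can now describe the procedure. Its first step is a coarse filter in the spirit of \cite{LSRT}, and its second step reads the staircase.

\begin{algorithm}[H]
\caption{Confidence sets for the discontinuities}
\label{algo:sets}
\begin{algorithmic}
\STATE Input: a fit $\hat y$, a range $[n_0,n_1]$, an integer $h\ge1$, a threshold $\zeta>0$, and $\alpha\in(0,1]$.
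\STATE (1) Scan $s\in[n_0+3h,n_1-3h]$ from left to right. Flag $s$ if $|\hat y_{s+h}-\hat y_{s-h}|>\zeta$ and no index of $[s-4h,s)$ has been flagged.
\STATE (2) For each flag $s$, put $H_i=(\hat y_i-\hat y_{s-3h})/(\hat y_{s+3h}-\hat y_{s-3h})$ and return
$$\hat C=\big\{i\in[s-3h,s+3h):\ H_{i+1}\ge\alpha/2,\ \ H_i\le1-\alpha/2\big\}.$$
If the denominator vanishes, return $[s-3h,s+3h)$.
\end{algorithmic}
\end{algorithm}

The set $\hat C$ is never empty. For $\alpha=1$ it consists of the mid-level crossings, any of which is a point estimate. An index $i$ stands for the gap $(x_i,x_{i+1}]$ of the design.

\begin{theorem}\label{th:sets}
Let $\theta\in\R^n$, and let ${\cal A}$ be an event on which $\hat y$ is $(h,\rho)$-accurate on $[n_0,n_1]$.
\begin{enumerate}
\item[(i)] On ${\cal A}$, every flag $s$ satisfies $\osc_{(s-2h,s+2h]}\theta>\zeta-2\rho$.
\end{enumerate}
Let moreover $\tau\in[n_0+5h,n_1-5h]$, $\mu_j=m+\kappa\one_{\{j>\tau\}}$ and
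$$e=\rho+\max_{\tau-6h<j\le\tau+6h}|\theta_j-\mu_j|,$$
and assume that $2e\le\zeta<|\kappa|-2e$.
\begin{enumerate}
\item[(ii)] On ${\cal A}$, exactly one flag lies in $(\tau-2h,\tau+2h)$. Its set $\hat C$ satisfies
$$\Pb\big({\cal A},\ \tau\notin\hat C\big)\le\alpha+\frac{4e}{|\kappa|}.$$
\item[(iii)] If in addition $|\kappa|\ge8e/\alpha$, then for every integer $d\ge1$,
$$\Pb\Big({\cal A},\ \max_{i\in\hat C}|i-\tau|\ge d\Big)\le\Pb\Big(\sup_{|j|\ge d}\Big|\frac{S_j}j\Big|\ge\frac{\alpha|\kappa|}4\Big).$$
\end{enumerate}
\end{theorem}

The first consequence concerns an arbitrary function of bounded variation, which may have infinitely many jumps.

\begin{corollary}\label{cor:bv}
Let $\zeta>0$ differ from the absolute size of every jump of $r$, and call \emph{large} the discontinuities in $(0,1)$ of absolute size greater than $\zeta$. Run Algorithm \ref{algo:sets} with the fit, the sequence $h_n$ and the range of Proposition \ref{prop:accurate}(i), under its assumptions. With probability tending to one, the flags correspond one-to-one to the large discontinuities. For each of these, with $\tau$ as in Theorem \ref{th:local},
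$$\liminf_{n\to\infty}\Pb(\tau\in\hat C)\ge1-\alpha\qquad\text{and}\qquad\max_{i\in\hat C}|i-\tau|=O_P(1).$$
The same holds in the setting of Theorem \ref{th:threshold}(i), provided that the large discontinuities lie in $(\beta,1-\beta)$.
\end{corollary}

The second consequence allows the number and the sizes of the jumps to vary with $n$.

\begin{corollary}\label{cor:optimal}
Let the noise be $\sigma$-sub-Gaussian, and let $\theta$ be piecewise constant, all pieces having length at least $7h$. For $\gamma\in(0,1)$, put
$$\lambda=\sigma\sqrt{128\,h\log\frac{12n}{h\gamma}},\qquad\rho=\frac{5\lambda}h,\qquad\zeta=2\rho.$$
Run Algorithm \ref{algo:sets} on $[2h,n-2h]$ with the fit (\ref{eq:stop}) or (\ref{eq:fused}), and assume that every jump has absolute size at least $8\rho/\alpha$. On an event ${\cal A}$ of probability at least $1-\gamma$, the flags correspond one-to-one to the jumps. For a jump of size $\kappa$ between $\tau$ and $\tau+1$, and every integer $d\ge1$,
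$$\Pb({\cal A},\ \tau\notin\hat C)\le\alpha+\frac{4\rho}{|\kappa|},\qquad\Pb\Big({\cal A},\ \max_{i\in\hat C}|i-\tau|\ge d\Big)\le4\exp\Big(-\frac{d\alpha^2\kappa^2}{32\sigma^2}\Big).$$
\end{corollary}

For fixed $\alpha$ and $\gamma$ and a spacing $\Delta=7h$, the condition reads $\kappa^2\Delta\gtrsim\sigma^2\log(n/\Delta)$, and the error is of order $\sigma^2/\kappa^2$ up to rounding. These are the optimal orders recalled in the introduction. No condition is imposed on the signs of successive jumps.

\section{Discussion}\label{sec:discussion}

These results indicate how an \textsf{I.I.R.} or fused lasso fit should be read. The individual steps near a discontinuity are not separate change-points. Their total height estimates the size of the jump, the mid-level crossing estimates its location, and the other crossings are confidence bounds. Some knowledge of the noise enters the choice of $\lambda$ and $h$, which only have to make the fit accurate. None enters the quantiles $\alpha/2$ and $1-\alpha/2$.

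\medskip

This generality has a cost. Our bound on the radius of $\hat C$ grows like $\alpha^{-2}$, whereas likelihood methods for a known Gaussian law have a radius of order $\log(1/\alpha)$. When such a model is trusted and $\alpha$ is small, they should be preferred. We have also made no attempt to optimize the numerical constants.

\medskip

Stationarity across the jump matters. In the Brownian analogue with $\kappa=1$ and variances $\sigma_-^2$ and $\sigma_+^2$ on the two sides, the depths of the left and right minima are independent exponential variables with rates $2u/\sigma_-^2$ and $2(1-u)/\sigma_+^2$. The probability that the crossing falls on the right is then $u\sigma_+^2/(u\sigma_+^2+(1-u)\sigma_-^2)$, which equals $u$ only if the variances agree.

\section{Appendix}

We shall often use the following consequence of concavity. If $\Lambda\ge0$ is concave on $[0,n]$ and $0<i<n$, then
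\begin{equation}\label{eq:concave}
|\Lambda(j)-\Lambda(i)|\le\frac{|j-i|}{\min(i,n-i)}\,\Lambda(i),\qquad\text{hence}\qquad\Lambda(i)\ge\frac{\min(i,n-i)}n\max\Lambda.
\end{equation}

\subsection{Proof of Lemma \ref{lem:basic}}

If $\lambda^\star<\infty$, then $\eta_i(\lambda)\le(\lambda^\star-\lambda)_+$ almost surely. In all cases, for each $\delta>0$ there is a finite random $A$ such that $|S_j-S_i|\le A+\delta|j-i|$ for all $j$. Then $\eta_i(2A)\le2\delta$. This proves the first claim.

Let $\mu$ be non-decreasing, the other case being symmetric. When $i$ increases in (\ref{eq:g}), the supremum is over a larger set and the infimum over a smaller one, so $g(\mu)$ is non-decreasing. Letting $q\to\infty$ gives $g_i(\mu)\le\sup\mu$. Each average in (\ref{eq:g}) is at least $\inf\mu-\eta_i(\lambda)-\lambda/(i-p)$. Letting $p\to-\infty$ and then $\lambda\to\infty$ gives $g_i(\mu)\ge\inf\mu$.

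\subsection{Proof of Corollary \ref{cor:uniform}}

We may take $\tau=0$. Choosing $q=0$, respectively $p=0$, in the max-min formula yields, for $d\ge1$,
\begin{equation}\label{eq:tails}
G_{1-d}\le\frac1{|\kappa|}\sup_{j\le-d}\Big|\frac{S_j}j\Big|,\qquad G_d\ge1-\frac1{|\kappa|}\sup_{j\ge d}\Big|\frac{S_j}j\Big|.
\end{equation}
With Lemma \ref{lem:basic}, this proves the first assertion.

Let $z_j=\one_{\{j\ge1\}}+\eps_j/\kappa$, and write $\bar z_{p,q}$ for its average on $(p,q]$. Let $J^-$ and $J^+$ be the smallest and the largest minimizers of the partial sums of $z-u$. Theorem \ref{th:mean}, applied to the noise $\eps/\kappa$, gives
$$\Pb(J^+\ge1)\le u\le\Pb(J^-\ge0).$$
If $J^+\le0$, then $\bar z_{J^+,q}>u$ for all $q\ge1$, and these averages tend to $1$, so $G_1>u$. If $J^+\ge1$, then $\bar z_{p,J^+}\le u$ for all $p\le0$, so $G_1\le u$. Similarly, if $J^-\ge0$, then $\bar z_{p,J^-}<u$ for all $p<0$, with limit $0$, so $G_0<u$. If $J^-<0$, then $\bar z_{J^-,q}\ge u$ for all $q\ge0$, so $G_0\ge u$. This proves (\ref{eq:uniform}).

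The two probabilities in (\ref{eq:uniform}) differ by at most $\Pb(J^-=J^+=0)$. On that event, $\operatorname{sign}(\kappa)S_q>-(1-u)|\kappa|q$ for all $q\ge1$. As $\kappa\to0$ with a fixed sign, the probability of the latter event decreases to the probability that $\operatorname{sign}(\kappa)S_q\ge0$ for all $q\ge1$. This is zero, since a non-degenerate centered random walk oscillates.

\subsection{Proof of Proposition \ref{prop:taut}}

By (\ref{eq:boost}), for all $t\ge0$,
\begin{equation}\label{eq:rec}
\Sigma(f^{t+1}-f^t)=(-1)^{t+1}\Lambda_t,\qquad W_{t+1}=\Lambda_t-W_t\ge0.
\end{equation}
For $t\ge1$ we have $W_t\ge0$, so $W_{t+1}\le\Lambda_t$ and hence $\Lambda_{t+1}\le\Lambda_t$. It follows that
$$0\le W_{t+2}=\Lambda_{t+1}-\Lambda_t+W_t\le W_t.$$
Thus a zero of $W_t$ is a zero of $W_{t+2},W_{t+4},\dots$

If the slope of $\Lambda_s$ changes at $j$, then $\Lambda_s(j)=W_s(j)$, that is, $W_{s+1}(j)=0$. By (\ref{eq:rec}), an upward jump of $f^t$ at $j$ requires such a change of slope for some even $s<t$. A downward jump requires one for some odd $s<t$.

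Let $t$ be odd. At an upward jump, we get $W_t(j)=0$. At a downward jump, which requires $t\ge3$, we get $W_{t-1}(j)=0$, so $W_t(j)=\Lambda_{t-1}(j)$. Since $W_t\le\Lambda_t\le\Lambda\le\Lambda_{t-1}$, this gives $W_t(j)=\Lambda(j)$. Hence (\ref{eq:taut}) holds with $\vartheta=0$ and $Q=W_t$. For even $t$, the two kinds of jumps exchange roles, and (\ref{eq:taut}) holds with $\vartheta=1$ and $Q=\Lambda-W_t$.

\medskip

For later use, note that $0\le W_t\le\Lambda_t$ implies
\begin{equation}\label{eq:resid}
\Big|\sum_{p<j\le q}(y_j-f^t_j)\Big|\le\max\big(\Lambda_t(p),\Lambda_t(q)\big),\qquad t\ge1.
\end{equation}

\subsection{Proof of Proposition \ref{prop:compare}}

Changing $(y,f,\vartheta,Q)$ into $(-y,-f,1-\vartheta,\Lambda-Q)$ preserves (\ref{eq:taut}), so we may assume that $\mu$ is non-decreasing. Put $z=\mu+\eps$ and $\eta=\eta_i(\lmin)$, and let $\omega$ be the maximum appearing in (\ref{eq:compare}). By (\ref{eq:concave}), the slopes of $\Lambda$ on $[i-h,i+h]$ are at most $\lmax/h$ in absolute value. Hence, for $i-h\le a<b\le i+h$,
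\begin{equation}\label{eq:incr}
\Big|\sum_{a<j\le b}(z_j-f_j)-Q(b)+Q(a)\Big|\le(b-a)\Big(\omega+\frac{\lmax}h\Big).
\end{equation}

\emph{Upper bound.} Let $(p,q]$ be the largest subinterval of $(i-h,i+h]$ that contains $i$ and on which $f\ge f_i$. Either $f$ jumps upward at $p$, or $p=i-h$. In both cases, $Q(p)\le\lmax(b-p)/h$ for every $b\ge i$. Either $f$ jumps downward at $q$, or $q=i+h$. In both cases, $Q(q)\ge\lmin-\lmax(q-p)/h$. With $w=f_i-\omega-3\lmax/h$, inequality (\ref{eq:incr}) and $Q\ge0$ therefore give
\begin{equation}\label{eq:two}
\sum_{p<j\le b}z_j\ge w(b-p)\quad(i\le b\le q),\qquad\sum_{p<j\le q}z_j\ge w(q-p)+\lmin.
\end{equation}
Since $S_q-S_p\le\lmin+\eta(q-p)$, the second inequality shows that the average of $\mu$ on $(p,q]$ is at least $w-\eta$. By monotonicity, $\mu_j\ge w-\eta$ for all $j>q$. For $b>q$, applying (\ref{eq:eta}) on $[p,b]$ then gives
$$\sum_{q<j\le b}z_j\ge(w-\eta)(b-q)-\lmin-\eta(b-p).$$
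Together with (\ref{eq:two}), this shows that the average of $z$ on $(p,b]$ is at least $w-2\eta$ for every $b\ge i$. Hence $g_i(\mu)\ge w-2\eta$.

\emph{Lower bound.} Now let $(p,q]$ be the largest such interval on which $f\le f_i$. Then $Q(q)\le\lmax(q-a)/h$ for every $a<i$, and $Q(p)\ge\lmin-\lmax(q-p)/h$. With $w'=f_i+\omega+3\lmax/h$, we obtain
$$\sum_{a<j\le q}z_j\le w'(q-a)\quad(p\le a<i),\qquad\sum_{p<j\le q}z_j\le w'(q-p)-\lmin.$$
As before, $\mu_j\le w'+\eta$ for $j\le p$, and the average of $z$ on $(a,q]$ is at most $w'+2\eta$ for every $a<i$. Using this $q$ in (\ref{eq:g}) gives $g_i(\mu)\le w'+2\eta$.

\subsection{Proof of Theorem \ref{th:local}}

We need two lemmas. For $0<\beta<1/2$, let $V_\beta(f)$ be the sum of $|f_{j+1}-f_j|$ over $\beta n\le j\le(1-\beta)n$.

\begin{lemma}\label{lem:budget}
If $v\in\R^n$ satisfies $\max|\Sigma(y-v)|\le D$, then for all $t\ge1$,
$$\max\Lambda_t\le\frac{nV(v)}{4t}+6D,\qquad V_\beta(f^t)\le\frac1\beta\Big(\frac{V(v)}2+\frac{8tD}n\Big).$$
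\end{lemma}

\begin{proof}
Center $y$ and $v$. The left-hand sides do not change, and now $\max|\Sigma(y-v)|\le2D$. Define the non-negative concave functions
$$A^\pm(j)=\sum_{l=1}^{n-1}\frac{\min(j,l)\,(n-\max(j,l))}n\,(v_{l+1}-v_l)_\pm.$$
They satisfy $\Sigma v=A^--A^+$ and $A^++A^-\le nV(v)/4$. Put $U_k=-\Sigma\hat u^{(k)}$ and $U'_k=\Sigma\hat b^{(k)}$, so that
$$U'_0=0,\qquad U_k=\LCM(U'_{k-1}-\Sigma y),\qquad U'_k=\LCM(U_k+\S{}\hspace{-0.45em}\Sigma y).$$
By induction, $U_k\le A^++2D(2k-1)$ and $U'_k\le A^-+4Dk$, because each right-hand side is a concave majorant of the relevant function. With (\ref{eq:rec}), this gives
$$P_t:=\Lambda_0+\dots+\Lambda_{t-1}=U_{\lceil t/2\rceil}+U'_{\lfloor t/2\rfloor}\le\frac{nV(v)}4+(4t-2)D.$$
Since $y$ is centered, $\Lambda_0\ge0$, so $t\Lambda_t\le P_{t+1}$. This is the first bound. By (\ref{eq:rec}) again, $|f^t_{j+1}-f^t_j|$ is at most the decrease of the slope of $P_t$ at $j$. Summing and using (\ref{eq:concave}), we get $V_\beta(f^t)\le2\max P_t/(\beta n)$, which is the second bound.
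\end{proof}

\begin{lemma}\label{lem:width}
Let $t=t_n$ satisfy $t\to\infty$ and $t/n^2\to0$ in probability. Then $\max\Lambda_t=o_P(n)$. Moreover, for $0\le\lambda<\lambda^\star$ and $0<\beta<1/2$,
$$\Pb\Big(\min_{\beta n\le j\le(1-\beta)n}\Lambda_t(j)\le\lambda\Big)\to0.$$
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:budget} with $v=\theta$.

\emph{Step 1: $V_{\beta/2}(f^t)=o_P(n)$.} Cut the positive integers into blocks $I$ of length $B$, and put $X_I=\sum_I|\eps_j|$. Let $\tilde\eps$ be the block average of $\eps$ on the blocks where $X_I\le M$, and let $\tilde\eps=\eps$ on the others. Then $|\Sigma(\eps-\tilde\eps)|\le2M$, and
$$\E V(\tilde\eps)\le2\lceil n/B\rceil\big(\E|\eps_0|+\E[X_I\one_{\{X_I>M\}}]\big).$$
Choosing $B$ and then $M$ large makes this an arbitrarily small multiple of $n$, for large $n$. The claim follows from Lemma \ref{lem:budget} with $v=\theta+\tilde\eps$, because $tM/n=o_P(n)$.

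\emph{Step 2.} By concavity, the minimum is attained at one of the two ends of the range. Let $j_0$ be one of them, and let ${\cal B}=\{\Lambda_t(j_0)\le\lambda\}$. Fix $\lambda'\in(\lambda,\lambda^\star)$, then $\ell\ge1$ and $a>0$ such that $p_0=\Pb(|S_\ell|\ge\lambda'+a)>0$. By (\ref{eq:concave}), there is a deterministic interval $N=(p,q]$ near $j_0$, of length of order $n$ and contained in $[\beta n/2,(1-\beta/2)n]$, such that $\Lambda_t\le\lambda'$ on $[p,q]$ whenever ${\cal B}$ holds. For any given $B$, we may take its length $|N|$ to be a multiple of $B$.

Put $\phi=f^t-\theta$. On ${\cal B}$, inequality (\ref{eq:resid}) shows that the sums of $\phi$ and of $\eps$ over any subinterval of $N$ differ by at most $\lambda'$. Apply this to all subintervals of length $\ell$. The ergodic theorem gives
$$\sum_N|\phi_j|\ge\Big(\frac{ap_0}\ell-o_P(1)\Big)|N|.$$
Apply it next to a partition of $N$ into blocks $I$ of length $B$. Within a block, $\phi$ differs from its average by at most its variation there. Hence
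$$\sum_N|\phi_j|\le\sum_I\Big(\lambda'+\Big|\sum_I\eps_j\Big|\Big)+B\big(V_{\beta/2}(f^t)+V(r)\big).$$
The last term is $o_P(n)$ by Step 1. Markov's inequality then yields
$$\limsup_{n\to\infty}\Pb({\cal B})\le\frac{2\ell}{ap_0}\cdot\frac{\lambda'+\E|S_B|}B.$$
This tends to $0$ as $B\to\infty$, by the ergodic theorem in $L^1$.
\end{proof}

To prove (i), let $t=2k_n$, $i=\tau+j_n$ and $h=\lfloor\delta n\rfloor$, with $\delta>0$ small and fixed. Apply Proposition \ref{prop:compare} to $f^t$ with the width $\Lambda_t$. By Lemma \ref{lem:width}, $\lmax/h\to0$ in probability. By the same lemma, for each $\lambda<\lambda^\star$ we have $\eta_i(\lmin)\le\eta_i(\lambda)$ with probability tending to one. Lemma \ref{lem:basic} and stationarity then give $\eta_i(\lmin)\to0$ in probability. Finally, the upper limit of the first term in (\ref{eq:compare}) tends to $0$ with $\delta$, because $r$ has a left limit and is right-continuous at $x_0$. This proves (i).

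For (ii), apply (i) with $j_n=j$ and with $j_n=\pm h_n$. By Corollary \ref{cor:uniform}, $G_{-h_n}\to0$ and $G_{h_n}\to1$ in probability. Hence $\hat G_j-G_j\to0$ in probability. The law of $G$ does not depend on $n$, so (\ref{eq:main}) follows from (\ref{eq:uniform}) and the portmanteau theorem.

\subsection{Proof of Proposition \ref{prop:accurate}}

Fix $i\in[2h,n-2h]$. The fit $f^{T_i}$ is taut with a width $\Lambda$ such that $\Lambda(i)=\lambda$. Indeed, by Proposition \ref{prop:taut}, we may take a convex combination of $\Lambda_{T_i}$ and $\Lambda_{T_i-1}$ if $T_i\ge2$, and add a constant to $\Lambda_1$ if $T_i=1$. The fused lasso also has such a width. By (\ref{eq:concave}), $\lambda/2\le\lmin\le\lmax\le3\lambda/2$. So $\hat y$ is $(h,\rho)$-accurate as soon as
\begin{equation}\label{eq:suff}
2\max_{1\le i\le n}\eta_i(\lambda/2)+\frac{9\lambda}{2h}\le\rho.
\end{equation}

(i) Suppose that $\max_{1\le j\le n}|S_j|\le\lambda/8$. Splitting the interval $[p,q]$ of (\ref{eq:eta}) at $0$ and at $n$, we get
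$$\max_{1\le i\le n}\eta_i(\lambda/2)\le\eta_0(\lambda/8)+\eta_{n+1}(\lambda/8).$$
The right-hand side tends to $0$ in probability by Lemma \ref{lem:basic}, and (i) follows.

(ii) By (\ref{eq:suff}), it suffices to show that, for $1\le h\le n$ and $x=\lambda^2/(128\sigma^2h)$,
\begin{equation}\label{eq:etabound}
\Pb\Big(\max_{1\le i\le n}\eta_i(\lambda/2)>\frac\lambda{4h}\Big)\le\frac{12n}h\,e^{-x}.
\end{equation}
Doob's maximal inequality gives
\begin{equation}\label{eq:doob}
\Pb\big(\osc_{[0,\ell]}S>a\big)\le2\exp\Big(-\frac{a^2}{8\sigma^2\ell}\Big).
\end{equation}
Call an interval of length $jh$ good if the oscillation of $S$ on it is at most $j\lambda/4$. By (\ref{eq:doob}), this fails with probability at most $2e^{-jx}$. With $N=\lceil n/h\rceil$, consider the $N$ consecutive intervals of length $h$ that cover $[0,Nh]$, together with $[-jh,0]$ and $[Nh,(N+j)h]$ for all $j\ge1$. We may assume that $e^{-x}\le1/2$. Then all these intervals are good, except with probability at most $(2N+8)e^{-x}\le12(n/h)e^{-x}$.

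When they are all good, so is every interval that has its ends in $h\Z$ and meets $[0,Nh]$. Each interval $[p,q]$ with $p<i\le q$ lies in one of these, of length at most $q-p+2h$. Hence $\osc_{[p,q]}S\le\lambda/2+\lambda(q-p)/(4h)$, which proves (\ref{eq:etabound}).

\subsection{Proof of Theorem \ref{th:threshold}}

Put $t=2k_n$. Below, $c$ and $C$ are positive constants that depend only on the law of the noise.

\emph{Step 1: smoothing the noise.} Let $L=A'\log n$ with $A'>0$ fixed. For large $n$, we construct $\tilde\eps$ such that
\begin{equation}\label{eq:smooth}
\E V(\tilde\eps)\le\frac{Cn}{L^3}\qquad\text{and}\qquad\Pb\big(\max|\Sigma(\eps-\tilde\eps)|\le L\big)\to1.
\end{equation}
The event $\{\max_{1\le j\le2n}|\eps_j|\le L\}$ has probability tending to one, and outside it we put $\tilde\eps=0$. Let $B$ be the largest power of two not exceeding $L^2/\sigma^2$, and cover $(0,n]$ by consecutive blocks of length $B$. Split each block into $2^R$ equal parts, where $R\ge0$ is the least integer for which $S$ oscillates by at most $L$ on each part, endpoints included. On the above event $R$ exists, and by (\ref{eq:doob}) it exceeds $j$ with probability at most $2^{j+1}\exp(-2^j/8)$.

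Let $\tilde\eps$ be the average of $\eps$ on each part. Then $|\Sigma(\eps-\tilde\eps)|\le L$ and $|\tilde\eps|\le2^RL/B$. Each block therefore contributes at most $2\cdot4^RL/B$ to $V(\tilde\eps)$, and the expectation of this contribution is at most $CL/B$. This proves (\ref{eq:smooth}).

\emph{Step 2: if $t=o(n^2/\log^4n)$, then $\max\Lambda_t/\log n\to\infty$ in probability.} Fix $A>0$, and put $\lambda=A\log n$ and $B=\lceil\lambda^2\rceil$. Take $\lfloor n/(5B)\rfloor$ disjoint pairs $(I,I')$ of adjacent blocks of length $B$ in $[n/4,3n/4]$. By the central limit theorem and independence, with probability tending to one, at least $cn/B$ of these pairs satisfy $|\sum_I\eps_j-\sum_{I'}\eps_j|\ge3\lambda$.

Suppose also that $\max\Lambda_t\le\lambda$. For each such pair, (\ref{eq:resid}) shows that the averages of $f^t-\theta$ on $I$ and $I'$ differ by at least $\lambda/B$. Combining this with Lemma \ref{lem:budget} for $v=\theta+\tilde\eps$, we get, outside an event of vanishing probability,
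$$\frac{cn}{\lambda^3}-V(r)\le V_{1/4}(f^t)\le2V(r)+2V(\tilde\eps)+\frac{32tL}n.$$
Now $tL/n=o(n/\log^3n)$. Markov's inequality and (\ref{eq:smooth}) give
$$\limsup_{n\to\infty}\Pb(\max\Lambda_t\le A\log n)\le C(A/A')^3,$$
and we let $A'\to\infty$.

\emph{Step 3: proof of (i).} Apply Proposition \ref{prop:compare} with the width $\Lambda_t$ at every $i\in[\beta n,(1-\beta)n]$. Lemma \ref{lem:budget} with $v=\theta$ gives $\max\Lambda_t=O_P(n/k_n+\sqrt n)=o_P(h_n)$. Given $\delta>0$, apply (\ref{eq:etabound}) with $\lambda=A\log n$ and with $\lceil\lambda/(4\delta)\rceil$ in place of $h$. If $A$ is large enough, then $\max_i\eta_i(\lambda/2)\le\delta$ with probability tending to one. By Step 2 and (\ref{eq:concave}), with probability tending to one, $\lmin\ge\lambda/2$ for all the indices $i$ considered. Accuracy follows. Taking $\mu$ constant and equal to $\theta_i$ gives (\ref{eq:sup}).

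\emph{Step 4: proof of (ii).} Take $\sigma^2$ to be the variance, and work along a subsequence on which $t\log^4n/n^2$ is bounded below. Lemma \ref{lem:budget} and (\ref{eq:smooth}) with $A'=1$ provide a constant $A$ such that $\Pb(\max\Lambda_t\le A\log n)\ge1/2$ for large $n$.

Let $a=(A+1)^2/\sigma^2$. The indices $i$ with $x_i\in K$ contain a number of disjoint blocks of length $\lceil a\log n\rceil$ that is of order $n/\log n$. The largest sum of $\eps$ over these blocks is $(1+o_P(1))\sigma\sqrt{2a}\log n$, so it exceeds $(A+1)\log n$ with probability tending to one. When both events occur, (\ref{eq:resid}) shows that the average of $f^t-\theta$ on that block is at least $\log n/\lceil a\log n\rceil$. This ratio tends to $1/a$, so (\ref{eq:sup}) fails.

\subsection{Proof of Theorem \ref{th:sets}}

We work on ${\cal A}$. For (i), let $\mu$ be the constant equal to the midrange of $\theta$ on $(s-2h,s+2h]$. Accuracy at $s\pm h$ and Lemma \ref{lem:basic} give
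$$\zeta<|\hat y_{s+h}-\hat y_{s-h}|\le\osc_{(s-2h,s+2h]}\theta+2\rho.$$

Now put $Y_i=(\hat y_i-m)/\kappa$ and $\delta=e/|\kappa|<1/4$. Apply accuracy to the constants $m$ and $m+\kappa$, and to the step $\mu$. We obtain
$$|Y_i|\le\delta\ \text{ on }[\tau-5h,\tau-h],\qquad|Y_i-1|\le\delta\ \text{ on }[\tau+h,\tau+5h],$$
and $|Y_{\tau+j}-G_j|\le\delta$ for $|j|\le5h$.

For $s\in[\tau-4h,\tau-2h]$, it follows that $|\hat y_{s+h}-\hat y_{s-h}|\le2e\le\zeta$, so $s$ is not flagged. For $s=\tau$, this difference is at least $|\kappa|-2e>\zeta$. Hence there is a flag $s\in(\tau-2h,\tau]$. It is the only one in $(\tau-2h,\tau+2h)$, since flags are more than $4h$ apart.

For this flag, $|Y_{s-3h}|\le\delta$ and $|Y_{s+3h}-1|\le\delta$. For $u\in[0,1]$, the sign of $H_i-u$ is thus that of $Y_i-(1-u)Y_{s-3h}-uY_{s+3h}$. Consequently, for $|i-s|\le3h$,
\begin{equation}\label{eq:transfer}
H_i\le u\ \Rightarrow\ G_{i-\tau}\le u+2\delta,\qquad H_i\ge u\ \Rightarrow\ G_{i-\tau}\ge u-2\delta.
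\end{equation}
If $\tau\notin\hat C$, then $G_1\le\alpha/2+2\delta$ or $G_0\ge1-\alpha/2-2\delta$. By Corollary \ref{cor:uniform}, each of these events has probability at most $\alpha/2+2\delta$. This proves (ii).

In (iii), we have $2\delta\le\alpha/4$. If $\hat C$ contains an index $i\le\tau-d$, then (\ref{eq:transfer}) and the monotonicity of $G$ give $G_{1-d}\ge\alpha/4$. If it contains an index $i\ge\tau+d$, they give $G_d\le1-\alpha/4$. We conclude by (\ref{eq:tails}) and stationarity.

\subsection{Proofs of Corollaries \ref{cor:bv} and \ref{cor:optimal}}

In Corollary \ref{cor:bv}, accuracy holds with probability tending to one for every fixed $\rho>0$. Only finitely many jumps of $r$ exceed $\zeta/2$ in absolute size, and $r$ has one-sided limits everywhere. By compactness, there is therefore $\zeta'<\zeta$ such that $r$ oscillates by at most $\zeta'$ on every sufficiently short subinterval of $[0,1)$ that does not straddle a large discontinuity. If $2\rho<\zeta-\zeta'$ and $n$ is large, Theorem \ref{th:sets}(i) places every flag at distance less than $2h_n$ from the index of a large discontinuity.

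At each large discontinuity, $e\to\rho$. So parts (ii) and (iii) of the theorem apply when $\rho$ is small. They give the one-to-one correspondence, and an asymptotic non-coverage probability of at most $\alpha+4\rho/|\kappa|$, with $\rho$ arbitrarily small. They also give tightness, because $S_j/j\to0$ almost surely.

\medskip

In Corollary \ref{cor:optimal}, Proposition \ref{prop:accurate}(ii) provides ${\cal A}$. Theorem \ref{th:sets} applies at every jump with $e=\rho$, and its part (i) excludes any other flag. Finally, for $a>0$, the process $\exp(aS_j/\sigma^2-ja^2/(2\sigma^2))$ is a non-negative supermartingale. Therefore
$$\Pb(S_j\ge aj\text{ for some }j\ge d)\le\exp\Big(-\frac{da^2}{2\sigma^2}\Big).$$
It remains to take $a=\alpha|\kappa|/4$ and to add the bounds for the two signs and the two directions.

\begin{thebibliography}{99}

\bibitem{AH} D.~Anevski and O.~H\"ossjer. Monotone regression and density function estimation at a point of discontinuity. \emph{J. Nonparametr. Stat.}, 14, 2002.

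\bibitem{Bai} J.~Bai. Least squares estimation of a shift in linear processes. \emph{J. Time Ser. Anal.}, 15, 1994.

\bibitem{BBBB} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{Chatterjee} S.~Chatterjee. Minmax trend filtering. arXiv preprint, 2024.

\bibitem{ChoKirch} H.~Cho and C.~Kirch. Bootstrap confidence intervals for multiple change points based on moving sum procedures. \emph{Comput. Statist. Data Anal.}, 175, 2022.

\bibitem{DR} S.~Dandapanthula and A.~Ramdas. Offline changepoint localization using a matrix of conformal p-values. arXiv preprint, 2025.

\bibitem{DK} P.~L. Davies and A.~Kovac. Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.}, 29, 2001.

\bibitem{GHJM} A.~Guyader, N.~Hengartner, N.~J\'egou and E.~Matzner-L{\o}ber. Iterative isotonic regression. \emph{ESAIM Probab. Stat.}, 19, 2015. arXiv:1303.4288.

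\bibitem{GJNN} A.~Guyader, N.~J\'egou, A.~B. N\'emeth and S.~Z. N\'emeth. A geometrical approach to iterative isotone regression. \emph{Appl. Math. Comput.}, 227, 2014. arXiv:1211.3930.

\bibitem{Hinkley} D.~V. Hinkley. Inference about the change-point in a sequence of random variables. \emph{Biometrika}, 57, 1970.

\bibitem{Kallenberg} O.~Kallenberg. Ballot theorems and sojourn laws for stationary processes. \emph{Ann. Probab.}, 27, 1999.

\bibitem{TVDlimit} \emph{Limit distribution theory for univariate total variation denoising}. Preprint, arXiv:2612.47023.

\bibitem{LSRT} K.~Lin, J.~Sharpnack, A.~Rinaldo and R.~J. Tibshirani. A sharp error analysis for the fused lasso, with application to approximate changepoint screening. \emph{Advances in Neural Information Processing Systems}, 30, 2017.

\bibitem{MvdG} E.~Mammen and S.~van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.}, 25, 1997.

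\bibitem{Pimentel} L.~P.~R. Pimentel. On the location of the maximum of a continuous stochastic process. \emph{J. Appl. Probab.}, 51, 2014.

\bibitem{RW} C.~R. Rojas and B.~Wahlberg. On change point detection using the fused lasso method. arXiv preprint, 2014.

\bibitem{Siegmund} D.~Siegmund. Confidence sets in change-point problems. \emph{Internat. Statist. Rev.}, 56, 1988.

\bibitem{VFLR} N.~Verzelen, M.~Fromont, M.~Lerasle and P.~Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.}, 51, 2023.

\bibitem{WYR} D.~Wang, Y.~Yu and A.~Rinaldo. Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Stat.}, 14, 2020.

\bibitem{Zhang} T.~Zhang. Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv preprint, 2019.

\end{thebibliography}

\end{document}
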